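# Pricing at the Center of the Leaf: A Short Proof of the Regret Bound for Distilled Pricing Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that distills a black-box demand model into a decision tree needs to know how much revenue it gives up. Biggs, Sun and Ettl (2021) bound this loss by $2^{-k/d+1}L\sqrt d+2\mathcal K(n)$ for a suitable tree of depth $k$ on $d$ features, where $L$ is the Lipschitz constant of revenue and $\mathcal K(n)$ is the error of the demand model. We derive the bound from a single triangle inequality by pricing each leaf at its center. The proof needs no averaging over training data, applies at every depth, and improves the first term by a factor of up to two. We also make explicit a convention on units that the original proof uses, and show that it cannot be dropped.

## 1 Introduction

Personalized prices are easier to audit and deploy when they come from a few readable rules. Biggs, Sun and Ettl (2021), henceforth BSE, obtain such rules in two stages. A *teacher* model estimates purchase probabilities, and a *student* tree uses these estimates to assign one price to each leaf. Their Theorem 1 states that some student of depth $k$ earns nearly the optimal revenue at every feature vector.

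Their proof places a grid on the feature space and gives each cell the price that maximizes the teacher's revenue averaged over the training points in that cell. These averages must then be carried through each step of the regret calculation. They are undefined in empty cells. Moreover, a training point can be a full cell diameter away from the customer being priced, which leaves no room to round the grid to one that a tree of depth $k$ can represent.

The averages are unnecessary, because the teacher can be evaluated anywhere. We ask it for the best price at the center of each cell. Its revenue curve there is uniformly close to the true revenue curve of every customer in the cell, so its best price is nearly optimal for all of them. The center is at most half a diameter from any customer, and this factor of two pays for the rounding.

Our contribution is the resulting proof, which takes a few lines and relies on no outside result. It appears in full in Appendix B.

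## 2 Related literature

The closest work is BSE, whose appendix contains the only earlier proof of this theorem that we know of. We keep their idea of cutting the feature space into equal cubes and change how a cube is priced. Amram, Dunn and Zhuo (2020), Subramanian et al. (2022) and Drissi et al. (2026) also fit tree policies to estimated counterfactuals, with an emphasis on optimizing and deploying the tree.

Both ingredients of our argument are standard. Replacing a context by a nearby representative is the usual discretization in online learning with Lipschitz rewards (Hazan and Megiddo, 2007; Slivkins, 2014, 2019). The principle that acting greedily on a uniformly accurate estimate loses little is classical in dynamic programming; see Singh and Yee (1994), who trace it to Bertsekas.

Similar partitions have also been used for tree policies. Ciocan and Mišić (2018) use hypercubes to approximate optimal stopping rules under Lipschitz conditions. Ai, Wu and Zhang (2026, Proposition B.2) bound the approximation error of tree policies using dyadic cubes with representative points. We claim none of these devices as new. Our observation is that evaluating the teacher at the centers shortens the BSE argument and delivers its stated constant at all depths.

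## 3 Methodology

### 3.1 Problem formulation

An item has features $x\in[0,1]^d$ and is offered at a price $p$ from a set $R\subseteq\mathbb R$, which may be discrete or continuous. It sells with probability $f(x,p)$. The teacher $\hat f$ is an estimate of $f$ fitted to $n$ observations. As in BSE, true and estimated revenues are taken to attain their maxima over prices.

Let $\tau^*(x)\in\arg\max_{p\in R}pf(x,p)$. The regret of a policy $\tau:[0,1]^d\to R$ at $x$ is

$$
\operatorname{Reg}(\tau,x)=\tau^*(x)f(x,\tau^*(x))-\tau(x)f(x,\tau(x)).
$$

The class $\mathcal T(k)$ consists of the policies given by binary trees of depth at most $k$, with splits of the form $x_j\le s$ and one price per leaf. Requiring depth exactly $k$ gives the same class, since a leaf can be split into two leaves with the same price.

### 3.2 Approximation guarantees

We use the two assumptions of BSE.

**Assumption 1.** For all $x$ and $p$, $\;|f(x,p)-\hat f(x,p)|\le\mathcal K(n)$.

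**Assumption 2.** For all $x$, $x'$ and $p$, $\;|pf(x,p)-pf(x',p)|\le L\|x-x'\|_2$.

Assumption 1 concerns probabilities, whereas regret is measured in money. The teacher's error in revenue at price $p$ is

$$
e(p)=\sup_x|pf(x,p)-p\hat f(x,p)|\le |p|\,\mathcal K(n).
$$

When the BSE proof exchanges $p\hat f$ for $pf$, it tacitly uses

$$
e(p)\le \mathcal K(n)\qquad\text{for all }p\in R. \tag{1}
$$

This follows from Assumption 1 when prices are scaled to $[0,1]$. It also holds for arbitrary prices if $\mathcal K(n)$ is read as a bound on the error in revenue. We state the result both with and without this convention.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every integer $k\ge0$ there is a policy $\hat\tau\in\mathcal T(k)$, computed from the teacher $\hat f$ alone, such that for all $x\in[0,1]^d$,*

$$
\operatorname{Reg}(\hat\tau,x)\le 2^{-\lfloor k/d\rfloor}L\sqrt d+e(\tau^*(x))+e(\hat\tau(x)). \tag{2}
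$$

*In particular, under convention (1), the BSE bound holds for all $x\in[0,1]^d$:*

$$
\operatorname{Reg}(\hat\tau,x)\le 2^{-k/d+1}L\sqrt d+2\mathcal K(n). \tag{3}
$$

Appendix B contains the proof. The first term of (2) is never larger than that of (3), and is half as large when $d$ divides $k$.

Convention (1) is not a limitation of our method. Without it, the last two terms of (2) total at most $(|\tau^*(x)|+|\hat\tau(x)|)\,\mathcal K(n)$. Appendix A shows that this loss can occur, and that no policy computed from the teacher and the data can then guarantee (3). If the BSE theorem is read as asserting only that a good tree exists, with no restriction on how it is found, then no convention is needed. Applying (2) with $f$ itself as the teacher gives $e=0$, and hence (3) for arbitrary prices.

### 3.3 Comparison with the original argument

Pricing at the center removes two parts of the BSE proof.

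*Averaging over the sample.* BSE add and subtract a leaf average, exchange prices within it, pass from $\hat f$ to $f$ in two sums, and then regroup and bound the sums term by term. This requires an observation in every cell. We compare two functions of price directly, and the locations of the observations play no role.

*Matching a grid to a depth.* BSE start from $m^d$ cubes and take the largest depth $\tilde k$ with $2^{\tilde k}\le m^d$. A tree of that depth has at most $2^{\tilde k}$ leaves, so it can represent the grid only if $m^d=2^{\tilde k}$, which forces $d$ to divide $\tilde k$. We build the tree directly and handle every depth with the inequality $\lfloor k/d\rfloor\ge k/d-1$.

In the cases where the original construction applies, our argument also proves the bound for its sample-based prices. See the remark in Appendix B.

## 4 Conclusion

The regret bound for distilled pricing trees follows from comparing each customer's true revenue curve with the teacher's curve at the center of the customer's leaf. No continuity of the teacher, regularity in price, or coverage by the sample is needed. Like the BSE theorem, the result exhibits one good tree and makes no claim about the tree found by greedy splitting.

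## Appendix A: A toy example on units

This example shows that convention (1) cannot be dropped. It is not used in the proof.

Let $R=\mathbb R$, and consider a teacher and two possible demand functions, none of which depends on $x$:

| | $p\le5$ | $5<p\le10$ | $p>10$ |
|---|---|---|---|
| $\hat f$ | 0.8 | 0.4 | 0 |
| $f_A$ | 0.9 | 0.3 | 0 |
| $f_B$ | 0.7 | 0.5 | 0 |

Both $f_A$ and $f_B$ satisfy the assumptions with $L=0$ and $\mathcal K(n)=0.1$, so the right side of (3) is $0.2$. Any sample that is possible under one is also possible under the other.

Under $f_A$ the optimal revenue is $4.5$, and every price above $5$ earns at most $3$. Under $f_B$ the optimal revenue is $5$, and every price at or below $5$ earns at most $3.5$. Whatever price is chosen from the teacher and the sample, its regret is therefore at least $1.5$ under one of the two demand functions.

The teacher's optimal prices are $5$ and $10$. Each has regret exactly $1.5=e(5)+e(10)$ under the unfavorable demand function, so (2) holds there with equality.

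## Appendix B: Proof of Theorem 1

Let $q=\lfloor k/d\rfloor$. Starting from $[0,1]^d$, bisect all cells along each of the $d$ coordinates in turn, for $q$ rounds. This gives a tree of depth $qd\le k$ whose leaves are cubes of side $2^{-q}$. On the leaf with center $c$, let $\hat\tau$ charge a price

$$
\hat p\in\arg\max_{p\in R}\;p\hat f(c,p).
$$

Fix $x$ in this leaf, so that $\|x-c\|_2\le\rho:=2^{-q-1}\sqrt d$. For every price $p$, the triangle inequality through $pf(c,p)$ and Assumption 2 give

$$
|pf(x,p)-p\hat f(c,p)|\le L\rho+e(p). \tag{4}
$$

Apply (4) at $p^*=\tau^*(x)$, then the choice of $\hat p$, then (4) at $\hat p$:

$$
p^*f(x,p^*)-L\rho-e(p^*)\;\le\;p^*\hat f(c,p^*)\;\le\;\hat p\hat f(c,\hat p)\;\le\;\hat pf(x,\hat p)+L\rho+e(\hat p).
$$

Since $2\rho=2^{-q}\sqrt d$, this is (2). Since $q\ge k/d-1$, (1) and (2) give (3). $\qquad\blacksquare$

**Remark.** Suppose every leaf contains an observation, and replace $\hat f(c,p)$ by the mean of $\hat f(x_i,p)$ over the observations $x_i$ in the leaf. Then $\hat p$ is the leaf price of BSE. Each $x_i$ is within $2\rho$ of $x$, so (4) and the last display hold with $2\rho$ in place of $\rho$. Under (1) the regret is then at most $2^{-q+1}L\sqrt d+2\mathcal K(n)$, which is (3) when $d$ divides $k$.
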